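# An Eyring–Kramers Law for the Gibbs Sampler with Log-concave Conditionals and Various Scans

Claude

*Autonomous unpublished manuscript*

SUMMARY

We find the exact asymptotic convergence rate of the Gibbs sampler for multimodal densities proportional to $\exp(-nU_n)$, as $n\to\infty$. The dimension is fixed, the full conditionals are log-concave, $U_n$ tends to a smooth function with non-degenerate critical points, and tail conditions are imposed. The result covers systematic, random and random permutation scans, and any finite number of modes. The slow eigenvalues and the long-range autocovariances are asymptotically those of an explicit reversible jump process on the modes. The scan enters through one number for each saddle point, the Lyapunov exponent with which co-ordinate descent, run with the same scan, leaves that point. As an application we obtain the sharp rate of data augmentation for replicates of Murray's data.

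*Keywords:* AUTOCOVARIANCE; DATA AUGMENTATION; GIBBS SAMPLER; LYAPUNOV EXPONENT; MAXIMAL CORRELATION; METASTABILITY

## 1. INTRODUCTION

Liu *et al.* (1995) gave conditions under which the systematic and random scan Gibbs samplers converge geometrically. Their last example, the posterior for the data of Murray (1977), has two modes. For such a target the rate can be extremely close to 1, and what matters is how close it is and how it depends on the scan. This paper answers both questions in the large sample limit.

Let the target be proportional to $\exp(-nU_n)$ with $U_n\to U$, in fixed dimension. We assume log-concave full conditionals, non-degenerate critical points and the tail conditions of Section 2. In the simplest case $U$ has two minima $m_1,m_2$ and one saddle point $z$. Our result for the $L^2$ convergence rate $r_n$ is then

$$
1-r_n\sim\frac{L}{2\pi}\sum_{j=1}^{2}\left\{\frac{\det\nabla^2U(m_j)}{|\det\nabla^2U(z)|}\right\}^{1/2}\exp[-n\{U_n(z_n)-U_n(m_{j,n})\}], \tag{1}
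$$

where $z_n$ and $m_{j,n}$ are the corresponding critical points of $U_n$. Only $L$ depends on the scan. For a systematic scan it is the logarithm of the spectral radius of the Gauss–Seidel matrix at $z$. For a random scan it is the Lyapunov exponent of a product of random matrices, and replacing these matrices by their mean gives the wrong answer in general. Theorem 1 treats any finite number of modes and gives all the slow eigenvalues and the covariance structure.

For Gaussian targets the link with the Gauss–Seidel iteration at the mode is classical (Amit, 1991; Roberts and Sahu, 1997). Sahu and Roberts (1999) used it to relate the Gibbs sampler to the EM algorithm. Ascolani and Zanella (2024) justified the Gaussian approximation for warm starts, and noted that it does not control the spectral gap. For general targets, Qin and Jones (2022) related the rates of the two scans when there are two components. Chlebicka *et al.* (2025), Gaitonde and Mossel (2024) and Kwon (2026) gave inequalities between scans with more components. These comparisons do not determine the rate of any scan. On finite state spaces, Holley and Stroock (1988) identified the exponential order of the gap at low temperature.

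Formulae such as (1) go back to Eyring and to Kramers (1940). For reversible diffusions they were proved by Helffer *et al.* (2004) and Bovier *et al.* (2005). For non-reversible diffusions see Bouchet and Reygner (2016), Landim *et al.* (2019) and Le Peutrec and Michel (2020). Bony *et al.* (2015) treated a random walk whose steps are small compared with the width of the saddle region. Stability exponents have also been linked to crossing rates of driven barriers in chemical physics (Craven *et al.*, 2014). A Gibbs update jumps a distance comparable with the width of the saddle region, so it has no diffusion approximation there, and we know of no earlier formula of this type for it. We borrow from the diffusion literature the use of normal distribution functions as test functions. The new observation is that Gibbs updates act on a family of such functions as orthogonal projections in hyperbolic space. This makes the loss of variance exactly computable along any sequence of updates.

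Section 2 states the conditions. Section 3 solves the local problem at a saddle point, Section 4 proves the main theorem and compares scans, and Section 5 contains examples.

## 2. DEFINITIONS AND BASICS

Let $x=\{x(1),\dots,x(d)\}$, $d\ge2$, range over $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d\subset\mathbb R^D$, where each $\mathcal X_i$ is open and convex and may be multidimensional. The target is $\pi_n(x)\propto\exp\{-nU_n(x)\}$. The symbol $\pi$ without a subscript is the usual constant. Updating component $i$ corresponds to the orthogonal projection $P_if=E\{f(X)\mid X^{[-i]}\}$ in $L^2(\pi_n)$, where $X^{[-i]}$ denotes the other components. Put $Q_i=I-P_i$.

**Definition 1.** A *word* is a finite sequence $\omega=(i_1,\dots,i_l)$ of indices. A *scan* is a probability distribution on a finite set of words, not depending on $n$, under which every index occurs with positive probability. At each iteration the sampler draws a word independently and updates the components in that order. Its forward operator is
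$$
F=E(P_\omega),\qquad P_\omega=P_{i_1}\cdots P_{i_l}.
$$

The systematic scan uses the single word $(1,\dots,d)$. The random scan uses the word $(i)$ with probability $\alpha_i$. The random permutation scan is uniform on the $d!$ orderings.

The norm and spectrum of $F$ are taken on the mean 0 subspace $L_0^2(\pi_n)$. As in Liu *et al.* (1995), $\|F^k\|$ is the maximal correlation between stationary draws $X_0$ and $X_k$, and it bounds the contraction of Pearson's $\chi^2$-distance over $k$ iterations. The *convergence rate* $r_n$ is the spectral radius of $F$.

We assume the following conditions throughout.

(a) Each $U_n$ is $C^2$ and is convex in each component separately. On compact sets $U_n\to U$ in $C^2$, where $U$ is smooth and the $d$ diagonal blocks of $\nabla^2U$ are everywhere positive definite. The function $U$ has finitely many critical points, all non-degenerate, and has $N\ge2$ local minima $m_1,\dots,m_N$.

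(b) For every $u$ the set $\bigcup_n\{U_n\le u\}$ has compact closure in $\mathcal X$. For some $\beta>0$, $\sup_n\int\exp(-\beta U_n)<\infty$.

(c) Let $g_{n,i}(x)=U_n(x)-\min_{x(i)}U_n(x)$. There are a compact set $K\subset\mathcal X$ and $c_0>0$ such that $\max_i g_{n,i}\ge c_0$ outside $K$ for all large $n$.

### 2.1. Comments on Conditions

(i) For a posterior distribution $n$ is the sample size, and the convergence in condition (a) is a law of large numbers. Separate convexity is common in conjugate models. It is a real restriction, since a sampler with multimodal conditionals can jump over a saddle point. Discrete components and non-isolated modes are also excluded.

(ii) Condition (c) says that co-ordinate descent has no approximate fixed points at infinity. It prevents the tails from determining the rate.

(iii) We do not require $F$ to be compact or self-adjoint. Modes may have equal heights, and so may saddle points.

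### 2.2. The Network of Modes

For large $n$ each critical point $c$ of $U$ has a unique nearby critical point $c_n$ of $U_n$. Give it the weight
$$
w_c\propto|\det\nabla^2U(c)|^{-1/2}\exp\{-nU_n(c_n)\},
$$
normalized so that the weights $w_1,\dots,w_N$ of the minima sum to 1. Fix small disjoint balls $O_j$ about the $m_j$. Laplace's method gives $\pi_n(O_j)\sim w_j$. By conditions (a) and (b), $\int_{U\ge u}\exp(-nU_n)\le\exp\{-nu+o(n)\}$. Hence, for every critical point $c$ and every $\delta>0$,
$$
\pi_n\{U\ge U(c)+\delta\}=o(w_c). \tag{2}
$$

A *pass* is a critical point whose Hessian has exactly one negative eigenvalue. We use two standard facts of Morse theory (Milnor, 1963).

(M1) Every point $x$ other than a minimum has arbitrarily small neighbourhoods $O$ such that $O\cap\{U<u\}$ is connected for all $u$ close to $U(x)$. The one exception is a pass with $u\le U(x)$. There are then two components, one on each *side* of the pass.

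(M2) As $u$ increases, components of $\{U<u\}$ appear only at minima and merge only at passes.

Call the label $j$ *admissible* at $x$ if $x=m_j$, or if there is a path from $x$ to $m_j$ on which $U<U(x)$ after the starting point. Every point has an admissible label, because each component of a sublevel set contains a minimum. For each pass $z$, choose admissible labels $z^+$ and $z^-$ whose paths start on opposite sides of $z$. Any choice will do, and the labels may coincide. Regard $z$ as an edge between them, and put $\Delta_zv=v_{z^+}-v_{z^-}$ for $v\in\mathbb R^N$.

Let $W_{jl}$ be the infimum of $\max U$ over paths from $m_j$ to $m_l$. By (M2), distinct $j$ and $l$ are joined by a chain of edges with $U(z)\le W_{jl}$. In particular the network is connected.

**Definition 2.** Let $H=\nabla^2U(z)$ at a pass $z$. Let $E_i$ embed component $i$ in $\mathbb R^D$, and put
$$
A_i=I-E_iH_{ii}^{-1}E_i^TH,\qquad A_\omega=A_{i_l}\cdots A_{i_1}.
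$$
Thus $A_i$ is the derivative at $z$ of the map that minimizes $U$ over $x(i)$. For independent words $\omega_1,\omega_2,\dots$ from the scan, the *escape exponent* is
$$
L_z=\lim_{k\to\infty}k^{-1}E\log\|A_{\omega_k}\cdots A_{\omega_1}\|.
$$

Lemma 1 shows that the limit exists and is positive. For a scan with a single word, $L_z$ is the logarithm of the spectral radius of $A_\omega$.

**Definition 3.** The *network process* $Y$ is the stationary continuous time chain on $\{1,\dots,N\}$ that jumps from $j$ to $l$ at rate $\sum_zL_zw_z/(2\pi w_j)$, summed over the edges between $j$ and $l$. It is reversible with respect to $(w_j)$, with Dirichlet form
$$
\mathcal E(u,v)=\frac1{2\pi}\sum_zL_zw_z\,\Delta_zu\,\Delta_zv.
$$
Write $\mathcal E(v)=\mathcal E(v,v)$, and let $-\mathcal L$ be the generator on $\ell^2(w)$. The eigenvalues of $\mathcal L$ are $0=\mu_1<\mu_2\le\dots\le\mu_N$.

All the $\mu_j$ tend to 0, because $w_z/w_{z^\pm}\to0$.

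## 3. THE SCAN AT A SADDLE POINT

Fix a pass with Hessian $H$. The form $[a,b]=-a^TH^{-1}b$ has one positive and $D-1$ negative directions. Let $\mathbb H$ be one sheet of $\{a:[a,a]=1\}$. It is a hyperbolic space, with $\cosh\operatorname{dist}(a,b)=[a,b]$.

For any $a\in\mathbb H$ there are linear co-ordinates in which $H=\operatorname{diag}(-1,1,\dots,1)$ and $a=(1,0,\dots,0)^T$. Hence $H+2aa^T$ is positive definite, and the hyperplane $a^T(x-z)=0$ locally separates the two sides of $z$. Fix $a_0\in\mathbb H$, choosing the sheet so that $a_0^T(x-z)>0$ on the side of $z^+$.

Direct multiplication gives
$$
[A_i^Ta,A_i^Tb]=[a,A_i^Tb]=[a,b]+a(i)^TH_{ii}^{-1}b(i). \tag{3}
$$
For $a\in\mathbb H$ we may therefore write
$$
A_\omega^Ta=\exp\{\ell_\omega(a)\}\,T_\omega a,\qquad T_\omega a\in\mathbb H,\quad \ell_\omega(a)\ge0 .
$$
The map $T_i$ is the hyperbolic projection on $\{a:a(i)=0\}$, and $[a,T_ia]=\exp\{\ell_i(a)\}$. For concatenated words,
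$$
T_{\omega\omega'}=T_\omega T_{\omega'},\qquad \ell_{\omega\omega'}(a)=\ell_\omega(T_{\omega'}a)+\ell_{\omega'}(a). \tag{4}
$$

**Lemma 1.** Each $\ell_\omega$ is 1-Lipschitz. The points $a_k=T_{\omega_1}\cdots T_{\omega_k}a_0$ converge to a random point $a_\infty$, with $E\operatorname{dist}(a_k,a_\infty)\to0$. If $\omega$ is a further independent word, then $T_\omega a_\infty$ has the law of $a_\infty$, and
$$
L_z=E\{\ell_\omega(a_\infty)\}>0 .
$$

**Proof.** If $s=\operatorname{dist}(a,b)$, then $e^sb-a$ lies in the closed cone generated by $\mathbb H$. The matrix $A_\omega^T$ preserves this cone, and $[\cdot,\cdot]$ is non-negative on it. Therefore $\ell_\omega(a)\le\ell_\omega(b)+s$.

The Cauchy–Schwarz inequality gives $1+a(i)^TH_{ii}^{-1}b(i)\le\exp\{\ell_i(a)+\ell_i(b)\}$. With equations (3) and (4), this yields
$$
[T_\omega a,T_\omega b]-1\le\exp\{-\ell_\omega(a)-\ell_\omega(b)\}\,([a,b]-1). \tag{5}
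$$

Suppose that $\omega$ contains every index. By equation (3), $[A_\omega^Ta,A_\omega^Ta]-[a,a]$ is a sum of non-negative quadratic forms in $a$. It vanishes only if no step moves $a$, which forces $a=0$. It is thus positive definite, and so $\inf_{\mathbb H}\ell_\omega>0$.

A block of $d$ successive words contains every index with positive probability. Hence $E\ell_{\omega_1\cdots\omega_k}(a_0)$ grows at least linearly, and $E\exp\{-\ell_{\omega_1\cdots\omega_k}(a_0)\}$ decays geometrically. By inequality (5), $E\operatorname{dist}^2(a_k,a_{k+1})$ decays geometrically. This proves the convergence. Invariance follows because $T_\omega a_k$ has the law of $a_{k+1}$.

Finally, $\mathbb H$ contains a basis of $\mathbb R^D$. For $b$ in this basis, $\log|A_{\omega_1\cdots\omega_k}^Tb|$ differs from $\ell_{\omega_1\cdots\omega_k}(a_0)$ by at most a constant plus $\operatorname{dist}(a_k,a_0)$. Hence
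$$
E\log\|A_{\omega_k}\cdots A_{\omega_1}\|=\sum_{j<k}E\{\ell_\omega(a_j)\}+O(1),
$$
which gives the formula for $L_z$ and its positivity. ∎

Let $\Phi$ be the standard normal distribution function and put $\phi_a(\xi)=\Phi(a^T\xi)$. Near the pass, the rescaled target resembles the infinite measure
$$
\mathsf m(d\xi)=(2\pi)^{-D/2}|\det H|^{1/2}\exp(-\tfrac12\xi^TH\xi)\,d\xi .
$$
Its full conditionals are proper. Update $i$ sends $\xi$ to $A_i\xi+E_iZ$ with $Z\sim N(0,H_{ii}^{-1})$, and
$$
E\,\phi_a(A_i\xi+E_iZ)=\Phi\!\left[\frac{a^TA_i\xi}{\{1+a(i)^TH_{ii}^{-1}a(i)\}^{1/2}}\right]=\phi_{T_ia}(\xi). \tag{6}
$$

**Lemma 2.** For $a,b\in\mathbb H$, $\ \|\phi_a-\phi_b\|^2_{\mathsf m}=\pi^{-1}\log[a,b]$.

**Proof.** Choose co-ordinates with $H=\operatorname{diag}(-1,1,\dots,1)$, $b=(1,0,\dots,0)^T$ and $a=(\cosh s,\sinh s,0,\dots,0)^T$. For standard normal $Z$, the variable $\Phi(t\cosh s+Z\sinh s)$ has mean $\Phi(t)$. Its second moment is the bivariate normal distribution function at $(t,t)$ with correlation $\tanh^2s$. The derivative of that function in the correlation is the bivariate density (Plackett, 1954). The squared norm is therefore
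$$
\int\frac{e^{t^2/2}}{\sqrt{2\pi}}\int_0^{\tanh^2s}\frac{e^{-t^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}\,d\rho\,dt=\frac1{2\pi}\int_0^{\tanh^2s}\frac{d\rho}{1-\rho}=\frac{\log\cosh s}{\pi}.\qquad∎
$$

That $\log\cosh\operatorname{dist}$ is a squared Hilbert distance is due to Faraut and Harzallah (1974). We need this particular realization of it. Put $G_i(a)=\phi_a-\phi_{T_ia}$.

**Lemma 3.** Let $\omega=(i_1,\dots,i_l)$, let $a,b\in\mathbb H$ and put $a^t=T_{i_{t+1}}\cdots T_{i_l}a$. Then
$$
\sum_t\|G_{i_t}(a^t)\|_{\mathsf m}^2=\ell_\omega(a)/\pi, \tag{7}
$$
$$
\sum_t\langle G_{i_t}(b),G_{i_t}(a^t)\rangle_{\mathsf m}=\frac1{2\pi}\{\ell_\omega(a)+\log[b,T_\omega a]-\log[b,a]\}. \tag{8}
$$
In particular, if $\omega$ is drawn from the scan and $a=a_\infty$ independently, expression (8) has expectation $L_z/(2\pi)$ for every $b$.

**Proof.** Equation (7) follows from Lemma 2 and equation (4). By polarization,
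$$
2\pi\langle G_i(b),G_i(a)\rangle_{\mathsf m}=\log[b,T_ia]-\log[b,a]+\log[T_ib,a]-\log[T_ib,T_ia].
$$
Since $(T_ib)(i)=0$, equation (3) shows that the last two terms sum to $\ell_i(a)$. Summation along the word gives equation (8). The last assertion follows from Lemma 1. ∎

## 4. CONVERGENCE RATE AND COVARIANCE STRUCTURE

### 4.1. Test Functions

We first divide the space among the modes in such a way that updates rarely cross a boundary except near a pass. Let $B_z$ be the open ball of radius $r$ about the pass $z$.

**Lemma 4.** For every sufficiently small $r$ there are $\delta>0$ and a measurable labelling $\sigma:\mathcal X\to\{1,\dots,N\}$ with the following properties.

(i) On $B_z$, $\sigma=z^+$ where $a_0^T(x-z)>0$, and $\sigma=z^-$ elsewhere.

(ii) Near $m_j$ we have $\sigma=j$. On $\{\sigma=j\}\setminus O_j$ we have $U\ge U(m_j)+\delta$.

(iii) If $x$ and $y$ differ in only one component, do not lie in a common $B_z$, and have labels $j\ne l$, then $\max\{U(x),U(y)\}\ge W_{jl}+\delta$.

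**Proof.** Fact (M1) has three consequences. If $x$ is not a pass, a label admissible at $x$ is admissible near $x$. If $x$ is not a pass, distinct labels $j,l$ admissible at $x$ satisfy $W_{jl}<U(x)$. Finally, for small $r$, the labels $z^+$ and $z^-$ are admissible on the respective closed halves of $B_z$.

Let $K_0=\{U\le u_0\}$, where $u_0$ exceeds every critical value and every $W_{jl}$ by at least 1. Define $\sigma$ on the $B_z$ by (i). Cover the rest of $K_0$ by finitely many closed balls, on each of which some fixed label is admissible, and use the label of the first ball containing the point. Put $\sigma=1$ outside $K_0$. Then $j$ is admissible throughout the closure of $K_0\cap\{\sigma=j\}$, and (ii) follows by compactness.

For (iii) we may assume that $x,y\in K_0$. By compactness it suffices to show that $W_{jl}<U(x)$ for limits of such pairs, ordered so that $U(y)\le U(x)$. In the limit $j$ is admissible at $x$, $l$ is admissible at $y$, and $x$ and $y$ are not the same pass.

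If $x=y$, the second consequence applies. If $x\ne y$, strict convexity puts the open segment between them in $\{U<U(x)\}$ and shows that $x$ is not critical. When $U(y)<U(x)$, the label $l$ is admissible at $x$, and we are done. When $U(y)=U(x)$, the point $y$ is not critical either. By (M1), both $m_j$ and $m_l$ then lie in the component of $\{U<U(x)\}$ that contains the segment. ∎

Now let $a=(a_z)$ specify one point of the hyperbolic space of each pass, with $T_\omega$ acting on each separately. For $v\in\mathbb R^N$ define
$$
h_{v,a}(x)=
\begin{cases}
v_{z^-}+\Delta_zv\;\phi_{a_z}\{\sqrt n(x-z_n)\},&x\in B_z,\\
v_{\sigma(x)},&\text{elsewhere}.
\end{cases}
$$
All error terms below are uniform in $u,v\in\mathbb R^N$.

**Lemma 5.** Given finitely many such collections $a,b,a',b'$, the radius $r$ can be chosen so that
$$
\|P_ih_{v,a}-h_{v,T_ia}\|^2=o\{\mathcal E(v)\}, \tag{9}
$$
$$
\langle h_{u,a}-h_{u,b},\,h_{v,a'}-h_{v,b'}\rangle=\sum_zw_z\,\Delta_zu\,\Delta_zv\,\{\langle\phi_{a_z}-\phi_{b_z},\phi_{a'_z}-\phi_{b'_z}\rangle_{\mathsf m}+o(1)\}. \tag{10}
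$$

**Proof.** We drop the subscript $z$ from $a_z$ when working at one pass. For real $s$ and $t$,
$$
\max\big[\{\Phi(s)-\Phi(t)\}^2,\ \{\Phi(s)-1_{t>0}\}^2\big]\le\exp\Big[-\min_{0\le\tau\le1}\{(1-\tau)s+\tau t\}^2\Big]. \tag{11}
$$
A convex combination $\bar a$ of two points of $\mathbb H$ has $[\bar a,\bar a]\ge1$, so $H+2\bar a\bar a^T$ is positive definite.

Put $\xi=\sqrt n(x-z_n)$. The density of $\xi$ on $B_z$, divided by $w_z$, converges pointwise to that of $\mathsf m$. For large $n$ it is at most $C\exp(-\frac12\xi^TH\xi+\eta|\xi|^2)$, where $\eta$ can be made arbitrarily small by the choice of $r$. Inequality (11) and dominated convergence give equation (10).

For equation (9), let $X\sim\pi_n$ and obtain $X'$ by updating component $i$. The pair is exchangeable. Call it *near* if both points lie in the same $B_z$, and *far* otherwise. Write $h=h_{v,a}$.

*Far pairs.* We show that
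$$
E[\{h(X')-h(X)\}^2;\ \text{far}]=o\{\mathcal E(v)\}. \tag{12}
$$
With $v_\sigma$ in place of $h$, Lemma 4 bounds the left-hand side by
$$
2\sum_{j\ne l}(v_j-v_l)^2\,\pi_n(U\ge W_{jl}+\delta).
$$
Write $v_j-v_l$ as a sum along a chain of edges with $U(z)\le W_{jl}$. Equation (2) shows that the bound is $o\{\mathcal E(v)\}$.

It remains to bound $E[(h-v_\sigma)^2(X);\text{ far}]$. The difference vanishes outside the balls and is at most $|\Delta_zv|$ on $B_z$. The point $z$ is the unique minimizer of $U$ when only one component varies. By compactness there are $r',\delta'>0$ such that $U(X')\ge U(z)+\delta'$ for every far pair with $|X-z|<r'$. These pairs have probability $o(w_z)$.

On the annulus $r'\le|x-z|<r$, use inequality (11). If $r$ is small, every convex combination $\bar a$ of $a$ and $a_0$ satisfies
$$
U(x)+\{\bar a^T(x-z)\}^2\ge U(z)+c|x-z|^2
$$
on $B_z$, for some $c>0$. The annulus therefore contributes $o(w_z)(\Delta_zv)^2$. This proves equation (12).

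*Near pairs.* Let $\xi,\xi'$ be the rescaled points, and put $\zeta=A_i\xi=A_i\xi'$. Write $\xi=\zeta+y$ and $\xi'=\zeta+y'$. The vectors $y,y'$ lie in component $i$ and are $H$-orthogonal to $\zeta$. Bound the normalizing constant of the conditional density from below by its integral over the unit ball about $\zeta$. The density of the pair, divided by $w_z$, is then at most
$$
C\exp\{-q+C\eta(|\xi|^2+|\xi'|^2)\},\qquad 2q=\zeta^TH\zeta+y^THy+y'^THy' .
$$
For $\xi_\tau=(1-\tau)\xi+\tau\xi'$, convexity in component $i$ gives
$$
2q+2(a^T\xi_\tau)^2\ge\xi_\tau^T(H+2aa^T)\xi_\tau+\tau\,y^THy+(1-\tau)\,y'^THy'.
$$
The right-hand side is positive definite in $(\zeta,y,y')$ for every $\tau\in[0,1]$, and hence uniformly in $\tau$. So, for small $r$, inequality (11) bounds $\{\phi_a(\xi')-\phi_a(\xi)\}^2$ times the normalized density by $C\exp\{-c(|\xi|^2+|\xi'|^2)\}$.

For fixed $\xi$, the conditional law of $\xi'$ converges in total variation to that of $A_i\xi+E_iZ$. Indeed the unnormalized log-densities converge locally uniformly, and concavity controls their tails. By equation (6),
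$$
E[\{\phi_a(\xi')-\phi_a(\xi)\}1_{\text{near}}\mid\xi]-\{\phi_{T_ia}(\xi)-\phi_a(\xi)\}\to0
$$
pointwise. Jensen's inequality and the preceding bounds allow dominated convergence. The square of this expression thus has $\pi_n$-integral $o(w_z)$ over $B_z$. Multiplying by $(\Delta_zv)^2$, summing over $z$ and using equation (12) proves equation (9). ∎

**Lemma 6.** There are linear maps $J=J_n:\ell^2(w)\to L^2(\pi_n)$, of the form $Jv=\sum_jv_j\chi_j$ with $\sum_j\chi_j=1$, such that
$$
\|\chi_j-1_{O_j}\|^2=o(w_j), \tag{13}
$$
$$
\|(I-F)Jv\|^2=o\{\mathcal E(v)\},\qquad\|(I-F^*)Jv\|^2=O\{\mathcal E(v)\}, \tag{14}
$$
$$
\langle Ju,(I-F)Jv\rangle=\mathcal E(u,v)+o[\{\mathcal E(u)\mathcal E(v)\}^{1/2}]. \tag{15}
$$

**Proof.** Fix $k$, form $a_k$ as in Lemma 1 at every pass, and put $Jv=E(h_{v,a_k})$. Since $a_k$ takes finitely many values, Lemma 5 applies. By Lemma 4(ii), $\chi_j-1_{O_j}$ is supported in a set $\{U\ge U(m_j)+\delta\}$ with $\delta>0$, provided that $r$ is small. Equation (2) gives equation (13).

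Iterating equation (9) shows that $FJv=E(h_{v,a_{k+1}})+o\{\mathcal E(v)^{1/2}\}$. By equation (10) and Lemmas 1 and 2,
$$
\|(I-F)Jv\|^2\le\{\epsilon_k+o(1)\}\mathcal E(v),
$$
where $\epsilon_k\to0$ as $k\to\infty$. Similarly,
$$
\|Q_iJv\|^2\le\sum_zw_z(\Delta_zv)^2\{\pi^{-1}E\ell_i(a_k)+o(1)\},
$$
and $E\ell_i(a_k)$ is bounded in $k$. Since $\|(I-F^*)f\|\le C\sum_i\|Q_if\|$, the second estimate in (14) holds with a constant independent of $k$.

Next, $I-P_\omega=\sum_tQ_{i_t}P_{i_{t+1}}\cdots P_{i_l}$, so
$$
\langle h_{u,b},(I-P_\omega)h_{v,a}\rangle=\sum_t\langle Q_{i_t}h_{u,b},\,Q_{i_t}P_{i_{t+1}}\cdots P_{i_l}h_{v,a}\rangle .
$$
By Lemma 5, this equals the sum over $z$ of $w_z\Delta_zu\,\Delta_zv$ times expression (8), with error $o[\{\mathcal E(u)\mathcal E(v)\}^{1/2}]$. Average over $\omega$ and over independent copies $a,b$ of $a_k$. The function $\log[b,\cdot]$ is 1-Lipschitz, so by Lemma 1 the average of expression (8) tends to $L_z/(2\pi)$ as $k\to\infty$.

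Letting $k$ tend to infinity sufficiently slowly with $n$ proves all the assertions. ∎

### 4.2. The Remaining Directions

**Lemma 7.** There is $\theta_0<1$ such that, for large $n$, $\|Ff\|\le\theta_0\|f\|$ for all $f$ orthogonal to the range of $J$.

**Proof.** Otherwise, along a subsequence, there are unit vectors $f_n$ orthogonal to every $\chi_j$ with $\|Ff_n\|\to1$. Then $\|P_\omega f_n\|\to1$ for every word of the scan. Pythagoras's theorem, applied along each word, gives $\|Q_if_n\|\to0$ for every $i$.

If $V$ is convex with minimum $V(0)=0$, then $V(y/2)\le V(y)/2$, and so $\int e^{-V/2}\le2^D\int e^{-V}$. Consequently the set $S_i=\{ng_{n,i}\ge t\}$ has conditional probability at most $2^De^{-t/2}$ given $X^{[-i]}$. It follows that
$$
\|1_{S_i}f_n\|\le\|Q_if_n\|+\|1_{S_i}P_if_n\|\le o(1)+2^{D/2}e^{-t/4}.
$$
For large $n$, a point outside every $S_i$ lies in $K$ by condition (c). The Hessians are bounded near $K$, so at such a point $|\nabla U_n|\le C(t/n)^{1/2}$. By non-degeneracy the point is within $C'(t/n)^{1/2}$ of some $c_n$. Thus the measures $f_n^2\pi_n$ are tight on the scale $n^{-1/2}$ about the critical points.

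At a critical point $c$, put $\tilde f_n(\xi)=w_c^{1/2}f_n(c_n+\xi/\sqrt n)$, and define $\mathsf m_c$ as in Section 3 from the Hessian at $c$. On every cube the rescaled density, divided by $w_c$, converges uniformly to the positive density of $\mathsf m_c$. So, in $L^2$ of Lebesgue measure on the cube, $\tilde f_n$ is bounded and is within $o(1)$ of a function not depending on $\xi(i)$, for each $i$. Lebesgue measure is a product measure, so $\tilde f_n$ is within $o(1)$ of a constant.

Along a further subsequence, $\tilde f_n$ therefore converges in $L^2$ on every cube to a constant $\beta_c$. If $c$ is not a minimum, $\mathsf m_c$ has infinite mass, and $\|f_n\|=1$ forces $\beta_c=0$. At a minimum, $\mathsf m_c$ is a probability measure. Tightness now gives $\sum_j\beta_{m_j}^2=1$. But equation (13) gives $\beta_{m_j}=\lim w_j^{-1/2}\langle f_n,\chi_j\rangle=0$, a contradiction. ∎

### 4.3. Convergence Result

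For $f\in L^2(\pi_n)$, let $\bar f(j)$ be the mean of $f$ under $\pi_n$ conditioned on $O_j$.

**Theorem 1.** Assume conditions (a), (b) and (c), and fix any scan in the sense of Definition 1. There is $\theta<1$ such that the following statements hold as $n\to\infty$.

(i) Outside the disc of radius $\theta$, the spectrum of $F$ consists of exactly $N-1$ eigenvalues, counted with algebraic multiplicity. They can be listed as $1-\mu_j\{1+o(1)\}$, $j=2,\dots,N$. In particular,
$$
1-r_n\sim\mu_2 .
$$

(ii) Uniformly in $k\ge0$, the lag $k$ maximal correlation is
$$
\|F^k\|=\exp[-k\mu_2\{1+o(1)\}+o(1)].
$$

(iii) Uniformly in $k\ge0$ and in $f,g\in L_0^2(\pi_n)$, the stationary sampler satisfies
$$
\big|\operatorname{cov}\{f(X_0),g(X_k)\}-\operatorname{cov}\{\bar f(Y_0),\bar g(Y_k)\}\big|\le\{\theta^k+o(1)\}\,\|f\|\,\|g\| .
$$

**Proof.** By equation (13), $J^*J=I+o(1)$. Define a self-adjoint operator $\Lambda$ on the range of $J$ by $\langle Ju,\Lambda Jv\rangle=\mathcal E(u,v)$. Its kernel consists of the constants. On the mean 0 part $\mathcal V$ of the range, the minimax principle shows that its eigenvalues are $\lambda_j=\mu_j\{1+o(1)\}$, $j\ge2$. In particular $\|\Lambda\|\to0$.

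With respect to $L_0^2(\pi_n)=\mathcal V\oplus\mathcal V^\perp$, write
$$
F=\begin{pmatrix}I-M&F_{12}\\F_{21}&F_{22}\end{pmatrix}.
$$
Lemmas 6 and 7 give
$$
\|\Lambda^{-1/2}(M-\Lambda)\Lambda^{-1/2}\|=o(1),\qquad\|F_{21}\Lambda^{-1/2}\|=o(1),
$$
$$
\|\Lambda^{-1/2}F_{12}\|=O(1),\qquad\|F_{22}\|\le\theta_0 .
$$

Give the operators $R:\mathcal V\to\mathcal V^\perp$ the norm $|R|=\|R\Lambda^{-1/2}\|$. Then $|RM|=O(\|\Lambda\|)|R|$ and $|RF_{12}R'|=O(\|\Lambda\|)|R||R'|$. Hence
$$
R\mapsto(I-F_{22})^{-1}(F_{21}+RM-RF_{12}R)
$$
is a contraction of the unit ball for large $n$, and its fixed point has $|R|=o(1)$. The fixed point equation says that
$$
F\begin{pmatrix}I&0\\R&I\end{pmatrix}=\begin{pmatrix}I&0\\R&I\end{pmatrix}\begin{pmatrix}I-M'&F_{12}\\0&F_{22}-RF_{12}\end{pmatrix},\qquad M'=M-F_{12}R. \tag{16}
$$
Here $\|R\|$ and $\|F_{12}\|$ tend to 0, and the lower diagonal block has norm at most $\theta=(1+\theta_0)/2$ for large $n$. Moreover
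$$
\eta=\|\Lambda^{-1/2}(M'-\Lambda)\Lambda^{-1/2}\|\to0 .
$$

For $0\le s\le1$, every eigenvalue $\lambda$ of $\Lambda+s(M'-\Lambda)$ satisfies $\min_j|1-\lambda/\lambda_j|\le\eta$, as is seen by multiplying on both sides by $\Lambda^{-1/2}$. By continuity in $s$, each component of the union of the discs $|\lambda-\lambda_j|\le\eta\lambda_j$ contains equally many eigenvalues of $M'$ and of $\Lambda$. This proves (i).

For $x\in\mathcal V$, expansion of the square gives
$$
\|(I-M')x\|^2\le\|x\|^2-\{2-o(1)\}\|\Lambda^{1/2}x\|^2, \tag{17}
$$
and the same holds for the adjoint of $M'$ and for $\Lambda$. Hence $\|I-M'\|\le\gamma$ for some $\gamma=1-\mu_2\{1+o(1)\}$. The off-diagonal block of the $k$th power of the last matrix in equation (16) has norm at most
$$
\|F_{12}\|\sum_{j<k}\gamma^{k-1-j}\theta^j=o(1)\gamma^k .
$$
Thus $r_n^k\le\|F^k\|\le\{1+o(1)\}\gamma^k$, which proves (ii).

Summing inequality (17) along an orbit gives $\sum_j\|\Lambda^{1/2}(I-M')^jx\|^2\le\|x\|^2$, and likewise for the adjoint and for $\Lambda$. Apply the Cauchy–Schwarz inequality to
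$$
(I-M')^k-(I-\Lambda)^k=\sum_{j<k}(I-M')^{k-1-j}(\Lambda-M')(I-\Lambda)^j .
$$
The left-hand side is seen to have norm at most $\eta$. Also $(I-\Lambda)^k-e^{-k\Lambda}=O(\|\Lambda\|)$ uniformly in $k$. Since $\Lambda J=J(J^*J)^{-1}\mathcal L$,
$$
e^{-k\Lambda}J-Je^{-k\mathcal L}=\int_0^ke^{-(k-s)\Lambda}J\{I-(J^*J)^{-1}\}\mathcal Le^{-s\mathcal L}\,ds .
$$
This is $o(1)$ uniformly in $k$, because $\int_0^\infty\|\mathcal Le^{-s\mathcal L}\|\,ds\le N$. With equation (16), we obtain
$$
\|F^k-Je^{-k\mathcal L}J^*\|\le\theta^k+o(1)
$$
on $L_0^2(\pi_n)$. Finally, $J^*f$ has mean 0, and $\|J^*f-\bar f\|_{\ell^2(w)}=o(\|f\|)$ by equation (13). This proves (iii). ∎

**Remark 1.** With two modes and one pass, $\mu_2=L_zw_z(w_1^{-1}+w_2^{-1})/(2\pi)$, which is formula (1). The best visiting order, or the best selection probabilities, are then those that maximize $L_z$ per unit of computing cost. They depend only on the Hessian at the pass. The shape of the target near its modes plays no part in the choice.

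**Remark 2.** Liu *et al.* (1995) showed that the autocovariances of the random scan are non-negative and decreasing. The autocovariances of $Y$ are positive mixtures of decreasing exponentials. By part (iii), every scan therefore has this structure in the present setting, up to the stated error, even when it is not reversible.

**Remark 3.** Sum part (iii) over $k\le C/\mu_2$, bound the remaining terms by part (ii), and let $C\to\infty$. The asymptotic variance of the average of $f$ is
$$
2\langle\bar f,\mathcal L^{-1}\bar f\rangle_{\ell^2(w)}+o\{\operatorname{var}(f)/\mu_2\},
$$
with $\bar f$ centred. The largest integrated autocorrelation time is thus asymptotic to $2/\mu_2$.

### 4.4. Comparison of Scans

Suppose that a scan visits component $i$ on average $\nu_i$ times per iteration, and put $\nu=\sum_i\nu_i$. Let primes refer to the random scan with $\alpha_i=\nu_i/\nu$.

**Corollary 1.** At every pass, $L_z\le2\nu L'_z$. Hence, under conditions (a), (b) and (c),
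$$
\limsup_{n\to\infty}\frac{1-r_n}{\nu(1-r_n')}\le2 .
$$

**Proof.** Let $b$ have the law of $a_\infty$ for the random scan, and put $\bar G_i=E\{G_i(b)\}$. Lemma 3 for the random scan gives $\sum_i\alpha_i\|\bar G_i\|_{\mathsf m}^2=L_z'/(2\pi)$. Now apply Lemma 3 to the given scan and average over $b$. By equation (7) and the Cauchy–Schwarz inequality,
$$
\frac{L_z}{2\pi}=E\sum_t\langle\bar G_{i_t},G_{i_t}(a^t)\rangle_{\mathsf m}\le\Big(\frac{\nu L_z'}{2\pi}\Big)^{1/2}\Big(\frac{L_z}{\pi}\Big)^{1/2}.
$$
This is the first assertion. It gives $\mathcal E\le2\nu\mathcal E'$, and Theorem 1 gives the second. ∎

The factor 2 also appears in the variance comparisons of Greenwood *et al.* (1998) and in the gap inequalities recorded by Kwon (2026). The first example below attains it.

## 5. EXAMPLES

### 5.1. Two Components

Let $d=2$. At a pass, $H_{11}^{-1}H_{12}H_{22}^{-1}H_{21}$ has exactly one eigenvalue $\lambda>1$, and the systematic scan has $L_z=\log\lambda$. When co-ordinate descent is the EM algorithm, $\lambda$ is the largest fraction of missing information evaluated at the saddle point.

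The matrices $A_i$ are idempotent, and the random scan changes index at rate $2\alpha_1\alpha_2$. Its exponent is therefore $\alpha_1\alpha_2\log\lambda$. The ratio $\alpha_1\alpha_2$ of the two gaps agrees with the exact relation of Qin and Jones (2022).

### 5.2. A Quartic Density

On $\mathbb R^3$, with scalar components, take
$$
U_n(x)=U(x)=\sum_{i=1}^3\Big(\frac{x_i^2}2+\frac{x_i^4}4\Big)-x_1x_2-x_1x_3-x_2x_3 .
$$
At a critical point $2x_i+x_i^3=x_1+x_2+x_3$ for every $i$, so the co-ordinates are equal. There are two minima $\pm(1,1,1)$, with $U=-3/4$ and Hessian determinant 50. There is one pass at 0, with determinant $-4$. Setting a co-ordinate of largest modulus $s$ to 0 lowers $U$ by at least $s^4/4-2s^2$, which gives condition (c). Conditions (a) and (b) are clear. For every scan, therefore,
$$
1-r_n\sim\frac{5L}{\pi\sqrt2}\,e^{-3n/4}.
$$

Here $A_i$ replaces $x_i$ by the sum of the other two co-ordinates. These matrices are non-negative, so $L$ is the growth exponent of a positive vector. The systematic scan produces the Fibonacci recursion, and its exponent per update is
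$$
L/3=\log\{(1+\sqrt5)/2\}\approx0.481 .
$$

Under the random scan, one co-ordinate is the sum of the other two after the first update. Let $t\le1$ be the ratio of those two. With probability $1/3$ the next update changes nothing. Otherwise the larger of the two is multiplied by $1+t$, and $t$ becomes $t/(1+t)$ or $1/(1+t)$ with equal probabilities. Minkowski's question mark function $?(t)$ conjugates these maps to $y/2$ and $1-y/2$, so it is the limiting distribution function of $t$. Hence
$$
L=\frac23\int_0^1\log(1+t)\,d?(t)\approx0.264 .
$$
The same integral occurs in Kinney (1960). Replacing the $A_i$ by their mean would give $\log(4/3)\approx0.288$, which is incorrect: Jensen's inequality already shows that $L\le\frac23\log(3/2)<0.271$. Per update, the systematic scan is about 1.82 times as fast as the random scan.

### 5.3. Murray's Data

The data consist of 12 observations from a bivariate normal distribution with mean 0 and covariance $\Sigma=(\sigma_{ij})$. Four are complete, namely $(\pm1,\pm1)$. In four more only the first co-ordinate is observed, with values $2,2,-2,-2$. In the last four only the second is observed, with the same values. Take $k$ copies of these data and the prior $|\Sigma|^{-3/2}$. Data augmentation alternates between $\Sigma$ and the missing values (Tanner and Wong, 1987).

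Put $n=4k$ and $\Omega=\Sigma^{-1}$. In incomplete group $j$, let $b_j$ be the coefficient of the regression through the origin of the missing values on the observed values. Let $ns_j$ be the residual sum of squares. By sufficiency, the rate is that of the two-component sampler for $\Omega$ and $(b_1,s_1,b_2,s_2)$. Their joint density is proportional to $\exp(-nU_n)$, where
$$
2U_n=\operatorname{tr}(\Omega S)-(2+\kappa)\log|\Omega|-\kappa\log(s_1s_2),\qquad\kappa=1-3/n,
$$
$$
S=I+4(1,b_1)^T(1,b_1)+4(b_2,1)^T(b_2,1)+\operatorname{diag}(s_2,s_1).
$$

Both diagonal blocks of the Hessian are positive definite. Put $u=1/\sigma_{11}$, $v=1/\sigma_{22}$ and $\tau=1/(1-\rho^2)$, where $\rho$ is the correlation. Minimizing $2U$ over the second component leaves, up to a constant,
$$
(u+v)(4+\tau)-2\log(uv)-\log\tau .
$$
Minimizing next over $u$ and $v$ gives $u=v=2/(4+\tau)$ and leaves $2V(\rho)$, up to a constant, where
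$$
V(\rho)=2\log(4+\tau)-\tfrac12\log\tau .
$$
The only critical points are thus two minima at $\rho=\pm\frac12$, where $V''=2/3$, and a pass at $\rho=0$, where $V''=-1/5$. This verifies condition (a).

For condition (b), put $t_1=\Omega_{22}s_1$ and $t_2=\Omega_{11}s_2$. Since $|\Omega|\le\Omega_{11}\Omega_{22}$,
$$
2U_n\ge\operatorname{tr}\Omega-2\log|\Omega|+\sum_j(t_j-\kappa\log t_j)+4(1,b_1)\Omega(1,b_1)^T+4(b_2,1)\Omega(b_2,1)^T .
$$
As $\frac14\le\kappa<1$, the sublevel sets lie in common compact sets. Integrating $\exp(-2U_n)$ over the second component leaves at most $C|\Omega|^{1/2}\exp(-\operatorname{tr}\Omega)$, which is integrable.

For condition (c), take any sequence with $n\to\infty$ along which $g_{n,1}$ and $g_{n,2}$ tend to 0. We must show that it stays in a compact set. The first limit gives $\Omega^{1/2}S\Omega^{1/2}\to3I$, so $\Sigma$ is bounded below because $S\ge I$. The second gives $t_1\to1$ and $\Omega_{22}(b_1-\sigma_{12}/\sigma_{11})^2\to0$, and similarly for the other group. Comparing the diagonal entries of $S$ and $3\Sigma$ yields
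$$
2+\rho^2=5u+4\rho^2v+o(1)=5v+4\rho^2u+o(1).
$$
Hence both $u$ and $v$ equal $(2+\rho^2)/(5+4\rho^2)+o(1)$. So $\Sigma$ is also bounded above, and the $b_j$ and $s_j$ stay in compact sets.

Co-ordinate descent for $U$ is the EM iteration $\Sigma\mapsto S/3$. At the pass $\Sigma=\frac52I$ its derivative has eigenvalues $\frac13$, $\frac13$ and $\frac{16}{15}$. Thus $L_z=\log(16/15)$.

The posterior density of $\rho$ is proportional to $\tau^{3/2}\exp\{-nV(\rho)\}$. Factorizing the Hessian determinants by Schur complements, we can read the ratio of weights from this marginal:
$$
\frac{w_z}{w_1}\sim\Big(\frac34\Big)^{3/2}\Big(\frac{2/3}{1/5}\Big)^{1/2}\exp[-n\{V(0)-V(\tfrac12)\}].
$$
Theorem 1 now gives, as the number $k$ of copies tends to infinity,
$$
1-r_n\sim\frac{3\sqrt{10}}{8\pi}\log\Big(\frac{16}{15}\Big)\left\{\frac9{16}\Big(\frac{16}{15}\Big)^8\right\}^k .
$$
The constant in front is about $0.0244$, and the base of the power is about $0.9427$.
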